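# The exact resolution limit for small communities in multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small community may be present in only $T$ of the $L$ layers of a network on $N$ nodes, and one rarely knows which layers these are. Taylor, Caceres and Mucha computed the community size at which eigenvectors of a summed or thresholded network localize onto such a community. We determine the limit over all methods, to the nearest node. For an explicit integer $K_c$, a community with fewer than $K_c$ nodes is undetectable and no vector computed from the data localizes onto it. A community with more than $K_c$ nodes can be recovered exactly. For fixed edge probabilities, this holds whenever $L$ is at most polynomial in $N$ and $T\gg\log\log N$. At $T=\sqrt L$, the limit falls from order $\sqrt N$ to order $\sqrt{\log\log N}$. We also give a polynomial-time spectral method that recovers communities of size $o(\sqrt N)$ in a range of cases with $T\ll\sqrt L$, where summation and thresholding both inhibit detection.

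## I. Introduction

Many networks are recorded in layers, such as snapshots in time or different kinds of ties, and the layers are often merged before communities are sought. Merging is risky when a community is small and intermittent, because the layers that lack it contribute only noise. One would like to know how much resolution is lost to aggregation and how much was never in the data.

Taylor, Caceres and Mucha [1] studied a community of $K$ nodes planted in $T$ of $L$ Erdős–Rényi layers. For summation, they found that a dominant eigenvector localizes onto the community above a size $K^*\propto\sqrt{NL}/T$. They also found that thresholding the sum can reduce this limit exponentially in $T^2/L$, which they called super-resolution. For fixed edge probabilities, both limits are of order at least $\sqrt N$ unless $T\gg\sqrt L$.

Much more is known for one layer. The clique number concentrates on two values [2], and there are sharp limits for detection [3] and all-or-nothing transitions for recovery [4]. The best known polynomial-time algorithms find cliques of order $\sqrt N$ [5,6]. The recovery limits of Hajek, Wu and Xu [7] allow general independent edge weights and so cover *known* layers. Unknown layers make the edges of the community dependent. Related problems include planted submatrices and subtensors with balanced dimensions [8,9] and large communities in layers of unknown type [10,11]. The closest results are those of Chhor and Knight [12,13], who found detection rates up to constant factors for bipartite communities and submatrices of every shape. The second term in Eq. (1) below is an analogue of a term in their rate.

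Our main result, Theorem 1, gives a detectability limit $K_c$ that leaves only the size $K=K_c$ undecided. It allows the edge probabilities to vary with $N$. When they are fixed, $K_c$ has the order of

$$\kappa=\frac{\log N}{T}+\sqrt{\log\Big(2+\frac{L\log N}{T^2}\Big)},\tag{1}$$

and recovery takes time $LN^{O(\kappa)}$ (Theorem 2).

We then restrict attention to polynomial time. For any constant $a$, we recover communities of size $\sqrt N e^{-a\Gamma}$, down to a constant size, where

$$\Gamma=\max\Big\{\frac{T^2}{L},\,t_0\Big\},\qquad t_0=\min\Big\{T,\Big\lceil\frac{\log N}{\log(eL/T)}\Big\rceil\Big\}.\tag{2}$$

For large $a$, this improves on the localization criterion of [1] even when that criterion is optimized over polynomially many entrywise filters (Theorem 3).

Section II specifies the model. Section III contains the theorems and their proofs. Section IV applies them to time-varying networks, and Sec. V is a discussion.

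## II. Model

### A. A Community Hidden in Unknown Layers

Let $0<p<\rho\le1$. Under the null law $\mathbb Q$, the adjacency matrices $\mathbf A^{(1)},\dots,\mathbf A^{(L)}$ are independent Erdős–Rényi graphs on $N$ nodes with edge probability $p$. Under the planted law $\mathbb P$, we choose uniformly a set $\mathcal K$ of $K\ge2$ nodes and a set $\mathcal T$ of $T\ge1$ *active* layers. Pairs inside $\mathcal K$ then have edge probability $\rho$ in the active layers.

This is the model of [1] with one community, no self-edges and a common background probability. Unequal backgrounds are treated in Sec. III A 3. The parameters are known, but $\mathcal K$ and $\mathcal T$ are not. We write $\mathbf u$ for the normalized indicator vector of $\mathcal K$ and set

$$H=\log N,\qquad \tau=\frac TL,\qquad b=\frac{T^2}{L},\qquad \delta=\frac{(\rho-p)^2}{p(1-p)}.$$

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. The relative entropy between Bernoulli laws is denoted $\mathrm{kl}(\cdot,\cdot)$. We use the Hoeffding, Chernoff and Bennett inequalities in their standard forms [14].

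### B. Entrywise Aggregation Methods

An *entrywise filter* applies a nonconstant function $\phi:\{0,1\}^L\to\mathbb R$ to the $L$ indicators of each node pair. Let $\mathbb E_{\mathcal T}$ refer to a community pair with active layers $\mathcal T$, and $\mathbb E_\varnothing$ to a background pair. The two limits of [1], Eqs. (11) and (18) there, are both instances of

$$K^*_\phi=\frac{\sqrt{N\operatorname{Var}_\varnothing\phi}}{|\mathbb E_{\mathcal T}\phi-\mathbb E_\varnothing\phi|}.\tag{3}$$

For one pair, the likelihood ratios of two layer sets $\mathcal T,\mathcal T'$ have inner product $(1+\delta)^{|\mathcal T\cap\mathcal T'|}$ under the background law. For independent uniform layer sets and $z\ge0$,

$$\mathbb E(1+z)^{|\mathcal T\cap\mathcal T'|}\le\sum_i\binom Ti(z\tau)^i\le e^{zb}.\tag{4}$$

If $\phi$ is symmetric in the layers, then $\mathbb E_{\mathcal T}\phi$ does not depend on $\mathcal T$. Averaging over $\mathcal T$ and applying Cauchy–Schwarz gives

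$$K^*_\phi\ge\sqrt{N/(e^{\delta b}-1)}.\tag{5}$$

This bound covers summation and every threshold.

### C. Aggregation over Node Sets

An entrywise filter ignores the fact that all pairs in the community are active in the *same* layers. To use this fact, we first combine pairs within each layer and then combine the layers.

Put $\lambda(1)=\rho/p$ and $\lambda(0)=(1-\rho)/(1-p)$. For bits $x_1,\dots,x_m$ and a node set $S$, define

$$f_m=\log\Big(1-\tau+\tau\prod_{i\le m}\lambda(x_i)\Big),\qquad F(S)=\sum_{l=1}^L f_{\binom{|S|}2}\big(\mathbf A^{(l)}|_S\big).\tag{6}$$

Mixture scores of this kind are used to scan aligned sequences [15,16].

Let $\mathbb E_0$ and $\mathbb E_1$ refer to independent bits with means $p$ and $\rho$, respectively, and set

$$I(m)=L\,\mathbb E_0[f_me^{f_m}]=T\,\mathbb E_1f_m+(L-T)\,\mathbb E_0f_m.\tag{7}$$

Thus $I(m)/L$ is the relative entropy of $(1-\tau)\mathrm{Bin}(m,p)+\tau\mathrm{Bin}(m,\rho)$ with respect to $\mathrm{Bin}(m,p)$, a sum of $m+1$ explicit terms. The mean score of $k$ community nodes is $I_k=I\big(\binom k2\big)$. We define

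$$\boxed{K_c=\min\{k\ge1:\ I_k+I_{k+1}\ge(2k+1)\log N\}.}\tag{8}$$

## III. Detectability of Small Communities with Adaptive Aggregation

In Sec. III A we show that $K_c$ is the detectability limit. In Sec. III B we give faster methods that select layers before summing them.

### A. The Exact Detectability Limit

Set $\beta=\max\{1,\log(\rho/p)\}$ if $\rho<1$, and $\beta=1$ if $\rho=1$. Write

$$D_k=I_k-I_{k-1},\qquad G_k=I_k-kH.$$

Then $K_c$ is the first $k\ge1$ with $G_k+G_{k+1}\ge0$. In Secs. III A 1 and III A 2, $c$ denotes a positive absolute constant that may change from line to line.

#### 1. Concentration Theory for the Score

To resolve a single node, we must compare the fluctuations of $F$ with the gain $D_k$ from adding one node. We begin with a standard moment bound for log-likelihood ratios. Let $\psi(y)=e^y-1-y$, and note that $\log\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E\psi(sY)$ for any $Y$.

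**Lemma 1.** *If $Y\le h$ with $h\ge1$ and $\mathbb Ee^{-Y}\le1$, then $\mathbb EY\ge0$ and $\log\mathbb Ee^{s(Y-\mathbb EY)}\le3hs^2\,\mathbb EY$ for $|s|\le1/h$.*

*Proof.* The hypothesis gives $0\le\mathbb E\psi(-Y)\le\mathbb EY$. For $y\le0$, the power series gives $\psi(sy)\le s^2\psi(-y)$. For $0\le y\le h$, we have $\psi(sy)\le s^2y^2$ and $\psi(-y)\ge y^2/(2+y)\ge y^2/(3h)$. ∎

**Lemma 2.** *The sequence $I(m)$ is convex, with $I(0)=0<I(1)$. For $n<m$,*

$$-(L-T)\,\mathbb E_0(f_m-f_n)\le I(m)-I(n),\qquad T\,\mathbb E_1(f_m-f_n)\le2[I(m)-I(n)].$$

*Proof.* If $T=L$, then $I$ is linear, the terms containing $L-T$ are absent, and the claims are immediate. Assume $T<L$.

Suppose a layer is active with probability $\tau$, and let $w_m$ be its posterior probability of being active after $m$ bits. The chain rule for relative entropy gives

$$I(m+1)-I(m)=L\,\mathbb E\,\mathrm{kl}\big(p+(\rho-p)w_m,\,p\big).$$

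This is positive. It is also nondecreasing, because $w_m$ is a martingale and $\mathrm{kl}$ is convex.

Next let $z=e^{f_m-f_n}$. Under $\mathbb E_0$, it has mean one given the first $n$ bits. We have $1-\tau\le e^{f_n}\min(1,z)$ and

$$\min(1,z)\,(z-1-\log z)\le z\log z-z+1.$$

The latter reduces to $2(z-1)\le(z+1)\log z$ for $z\ge1$, and to $z-1/z\le2\log z$ for $z\le1$. Therefore

$$-(1-\tau)\mathbb E_0\log z=(1-\tau)\mathbb E_0[z-1-\log z]\le\mathbb E_0\big[e^{f_n}(z\log z-z+1)\big]=\frac{I(m)-I(n)}{L}.$$

This is the first inequality, and the second follows from Eq. (7). ∎

Convexity shows that $K_c$ is finite and that

$$\frac{I_k}{\binom k2}\text{ and }\frac{D_k}{k-1}\text{ are nondecreasing for }k\ge2,\qquad I_k\le\frac{kD_k}2,\qquad I_k+I_{k+1}\le kD_{k+1}.\tag{9}$$

**Lemma 3.** *Suppose the community is planted in a fixed set of $T'$ layers, where $T\le T'\le2T$, and the score is still computed with $\tau=T/L$. If $J\subseteq\mathcal K$ has $k\ge2$ nodes and $x\ge D_k/16$, then*

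$$\Pr\big(|F(J)-\mathbb EF(J)|\ge x\big)\le2e^{-cx/(\beta k)}.\tag{10}$$

*Proof.* Let $m=\binom k2$ and $n=\binom{k-1}2$. The layers are independent, so their centered log-moment generating functions add.

*Inactive layers.* Write $f=f_m$ and let $|s|\le1/3$. Since $1-\tau\le\min(1,e^f)$,

$$(1-\tau)\psi(sf)\le\tfrac12s^2f^2e^{|f|/3}\min(1,e^f)\le\tfrac12s^2f^2e^{2f/3}\le s^2(fe^f-e^f+1).$$

The last step is Jensen's inequality applied to $fe^f-e^f+1=\frac12f^2\int_0^12te^{tf}dt$. The inactive layers therefore contribute at most $s^2I_k\le s^2kD_k/2$ in total.

*Active layers.* These are deterministic if $\rho=1$, so assume $\rho<1$. Adding $r$ bits changes $f$ by $Y=\log(1-w+w\Lambda)$, where $\Lambda$ is the product of the new factors $\lambda(x_i)$ and $w\in[0,1]$ depends only on the other bits. Thus $Y\le r\beta$. Convexity gives $e^{-Y}\le1-w+w/\Lambda$, so $\mathbb E_1e^{-Y}\le1$ conditionally on the other bits. Lemma 1 therefore applies to $f_m-f_n$ with $h=\beta k$.

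To treat $f_n$, let $f^{(i)}$ be $f_n$ with the factor $\lambda(x_i)$ omitted, and set

$$Y_i=\mathbb E_1[f_n-f^{(i)}\mid x_1,\dots,x_i],\qquad V_i=\mathbb E_1[Y_i\mid x_1,\dots,x_{i-1}],\qquad V=\sum_{i\le n}V_i.$$

Since $f^{(i)}$ does not depend on $x_i$, the Doob martingale of $f_n$ has increments $Y_i-V_i$. By Jensen's inequality, $Y_i$ satisfies the hypotheses of Lemma 1 conditionally on $x_1,\dots,x_{i-1}$, with $h=\beta$. Hence $0\le V\le n\beta$ and

$$\mathbb E_1\exp\big(s(f_n-\mathbb E_1f_n)-3\beta s^2V\big)\le1\qquad(|s|\le1/\beta).\tag{11}$$

If $|s|\le1/(3\beta k)$, then $12\beta s^2V\le1$. Using Cauchy–Schwarz, Eq. (11) at $2s$, and $e^y\le1+2y$ on $[0,1]$, we get

$$\mathbb E_1e^{s(f_n-\mathbb E_1f_n)}\le\big(\mathbb E_1e^{12\beta s^2V}\big)^{1/2}\le e^{12\beta s^2\mathbb E_1V}.$$

For $k=2$ we have $V=0$. For $k\ge3$, Lemma 2 gives

$$T\,\mathbb E_1V=Tn\,\mathbb E_1(f_n-f_{n-1})\le\frac{2nD_k}{k-1}\le kD_k.$$

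Lemma 2 also gives $T\,\mathbb E_1(f_m-f_n)\le2D_k$. Applying Cauchy–Schwarz to $f_m=f_n+(f_m-f_n)$, we obtain

$$T\log\mathbb E_1e^{s(f_m-\mathbb E_1f_m)}\le36\beta ks^2D_k\qquad\big(|s|\le1/(6\beta k)\big).$$

All layers together thus contribute at most $73\beta ks^2D_k$. Markov's inequality with $s=\pm1/(2400\beta k)$ proves Eq. (10). ∎

#### 2. The Phase Transition

**Theorem 1.** *Let $L,T,p,\rho$ depend on $N$ in any way such that*

$$\beta K_c\log(K_c+1)=o(\log N).\tag{12}$$

*(a) If $K<K_c$, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero. Moreover, $\mathbb E|\langle\mathbf v,\mathbf u\rangle|^2\to0$ for every unit vector $\mathbf v$ computed from the data.*

*(b) If $K>K_c$, there is a test whose two error probabilities tend to zero. If also $\beta K_c\log K=o(\log N)$, then w.h.p. $\mathcal K$ is the unique maximizer of $F$ among sets of $K$ nodes.*

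For fixed $p$ and $\rho$, Theorem 2 will extend exact recovery to every $K>K_c$.

*Proof of (a).* As in [3,8], we truncate the likelihood ratio on all subsets of the community.

*Step 1: the gap below the limit.* Let $k=K_c-1$, and put $y_j=-G_j$ for $2\le j\le K$. Equations (8) and (9) give

$$I_j\,k^2\big/\tbinom j2\le I_k+I_{k+1}<(2k+1)H.$$

Hence $y_j\ge jH(k-j+\frac12)/k$. In addition, $G_j+G_{j+1}<0$ means that $D_{j+1}<2y_j+H$. It follows that

$$y_j\ge\frac H2,\qquad y_j\ge\frac{j(K_c-j)H}{2K_c},\qquad y_j\ge\frac{D_j}4.\tag{13}$$

Averaging the first two bounds and using Eq. (12), we get

$$\sum_{j=2}^KK^{2j}e^{-y_j/4}\le N^{-1/16}\sum_{j\ge2}\Big(K^2e^{-(K_c-K)H/(16K_c)}\Big)^j=o(N^{-1/16}).\tag{14}$$

*Step 2: a comparison model.* Fix $\mathcal K$. Let $\widetilde{\mathbb P}$ be the law in which each layer is active independently with probability $\tau$. Its likelihood ratio on the edges inside $J\subseteq\mathcal K$ is $e^{F(J)}$.

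Put $\sigma^2=L\tau(1-\tau)$. Let $\mathbb P'$ be $\widetilde{\mathbb P}$ conditioned on the number $T'$ of active layers lying in the window $[T,T+\sigma^2/H^2]$.

A binomial law with integer mean has that mean as a median and a mode [17]. By Chebyshev's inequality, $[T,T+2\sigma]$ therefore has probability at least $1/4$. The window contains at least $\max(1,\sigma)/H\ge(2\sigma+1)/(3H)$ integers, and the binomial probabilities decrease from $T$ onward. The window thus has probability at least $1/(12H)$, and so $\mathbb P'\le12H\,\widetilde{\mathbb P}$.

Let $|J|=j$. By Lemma 2, raising the number of active layers from $T$ to $T'$ increases $\mathbb EF(J)$ by at most

$$\frac{\sigma^2}{H^2}\Big(\frac{2I_j}T+\frac{I_j}{L-T}\Big)\le\frac{2I_j}{H^2}\le\frac{2j}H\le\frac{y_j}4$$

for large $N$. (If $T=L$, then $T'=T$ and there is no increase.) Lemma 3 and Eq. (13), with $i=K-j$, now give

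$$\mathbb P'\big(F(J)>jH-y_j/2\text{ for some }J\subseteq\mathcal K,\ j\ge2\big)\le2\sum_{i\ge0}K^ie^{-c(i+1)H/(\beta K_c)}\to0.\tag{15}$$

*Step 3: return to exactly $T$ layers.* Let $R(S)$ be the likelihood ratio of a community on $S$ that occupies $T$ uniformly chosen layers. Since $\widetilde{\mathbb E}[R(J)e^{-F(J)}]\le1$, Markov's inequality gives

$$\mathbb P'\big(R(J)>e^{F(J)+y_j/4}\big)\le12He^{-y_j/4}.$$

By Eqs. (14) and (15), the event

$$\mathcal G=\big\{R(J)\le N^{j}e^{-y_j/4}\text{ for all }J\subseteq\mathcal K\text{ with }j=|J|\ge2\big\}$$

holds w.h.p. under $\mathbb P'$. Each $R(J)$ is nondecreasing in the edge indicators, and $\mathbb P'$ stochastically dominates $\mathbb P$. Hence $\mathbb P(\mathcal G)\to1$.

*Step 4: the full likelihood ratio.* Write

$$Z=\frac{d\mathbb P}{d\mathbb Q}=\binom NK^{-1}\sum_{|S|=K}R(S)=Z_0+Z_1,$$

where $Z_1$ collects the sets $S$ that meet $\mathcal K$. Given $\mathcal K$ and its internal edges, $R(S)$ has mean $R(S\cap\mathcal K)$. The fraction of sets with $S\cap\mathcal K=J$ is at most $(K/N)^{|J|}$. Thus $Z_0$ has conditional mean at most one. On $\mathcal G$, the conditional mean of $Z_1$ is at most $K^2/N$ plus the sum in Eq. (14), which tends to zero.

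Since $\mathbb E_{\mathbb P}Z^{-1}\le1$, we conclude that

$$\mathbb E_{\mathbb P}\big[(Z+Z^{-1}-2)\mathbf 1_{\mathcal G}\big]\to0.$$

Hence $Z\to1$ and $Z_1\to0$ in $\mathbb P$-probability. The total variation distance equals $\mathbb E_{\mathbb P}(1-Z^{-1})_+$, which tends to zero.

Finally, let $\mathbf u'$ be the normalized indicator of a set drawn from the posterior. This set meets $\mathcal K$ with probability $\mathbb E[Z_1/Z]\to0$. With $\mathbf M=\mathbb E[\mathbf u\mathbf u^T\mid\text{data}]$,

$$\mathbb E\langle\mathbf v,\mathbf u\rangle^2=\mathbb E\,\mathbf v^T\mathbf M\mathbf v\le\big(\mathbb E\|\mathbf M\|_F^2\big)^{1/2}=\big(\mathbb E\langle\mathbf u,\mathbf u'\rangle^2\big)^{1/2}\to0.\qquad∎$$

*Proof of (b).* Equations (8) and (9) give $D_{K_c+1}\ge2H$. For every $k>K_c$, we therefore have $G_k-G_{k-1}=D_k-H\ge D_k/2$ and $G_k+G_{k-1}\ge0$. Together with Eq. (9), these facts yield

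$$G_k\ge\frac{D_k}4,\qquad D_k\ge\frac{kH}{K_c},\qquad\frac{I_k}{k(k-1)}\ge\frac H{K_c}\qquad(k>K_c).\tag{16}$$

For detection, take $k=K_c+1$ and reject the null if some $k$-set has $F(S)\ge kH+G_k/2$. Since $\mathbb E_{\mathbb Q}e^{F(S)}=1$, a false alarm has probability at most $e^{-G_k/2}\to0$. By Lemma 3, a fixed $k$-subset of $\mathcal K$ misses the threshold with probability at most $2e^{-cH/(\beta K_c)}\to0$.

For recovery, put $x_j=G_K-G_j$ for $0\le j<K$. The sequence $G_j$ is convex, so $G_j\le\max(0,G_{K-1})$ and hence $x_j\ge D_K/4$. Equation (9) also gives

$$G_j\le\frac jKG_K-\frac{j(K-j)}{K(K-1)}I_K,$$

so $x_j\ge j(K-j)H/K_c$. With $j^\circ=\min(j,K-j)$, these two bounds imply

$$x_j\ge\frac{(1+j^\circ)KH}{4K_c}.$$

Consider the following inequalities, for all $J\subsetneq\mathcal K$ with $j=|J|$ and all $K$-sets $S$ with $S\cap\mathcal K=J$:

$$F(\mathcal K)>I_K-\frac{x_j}3,\qquad F(J)<I_j+\frac{x_j}3,\qquad F(S)-F(J)<(K-j)H+\frac{x_j}3.$$

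Together they imply $F(S)<F(\mathcal K)$.

Lemma 3 controls the first two, and the second is trivial for $j\le1$. For the third, $e^{F(S)-F(J)}$ has mean one given the edges inside $J$. There are at most $N^{K-j}$ sets $S$ for each $J$, so the third fails for some such $S$ with probability at most $e^{-x_j/3}$. Since $\binom Kj\le K^{j^\circ}$, the total failure probability is at most

$$10\sum_{i\ge0}K^ie^{-c(1+i)H/(\beta K_c)}\to0.\qquad∎$$

#### 3. Few Active Layers and Unequal Backgrounds

*Few active layers.* Fix $p$ and $\rho$, and let $L\le N^{O(1)}$. Theorem 2(b) below, whose proof does not use Theorem 1, shows that $K_c\asymp\kappa$. Condition (12) therefore holds whenever $T/\log\log N\to\infty$. For smaller $T$, the same $K_c$ remains the detection limit, with a wider window.

**Proposition 1.** *In this setting, let $T\le\sqrt H$, and let the integer $r$ satisfy $rT/\log\log N\to\infty$. Then the conclusions of Theorem 1(a) hold for $K\le K_c-r$, and detection succeeds for $K\ge K_c+r$.*

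*Proof.* Here $K_c\asymp H/T$, and constants need not be absolute. In the proof of Lemma 3, use $V\le n\beta$ in Eq. (11), applied to all $\binom j2$ bits, and use $I_j=O(Tj^2)$ for the inactive layers. This replaces the right side of Eq. (10), for a $j$-set and every $x>0$, by

$$2\exp\big(-c\min\{x,\ x^2/(Tj^2)\}\big).$$

Let $K\le K_c-r$. By Eq. (13), the exponent at $x=y_j/4$ is at least $crT\min(j,K-j+1)$. Since $\log K=O(\log\log N)$, the probability in Eq. (15) still tends to zero. Equation (14) also still holds, and the rest of the proof is unchanged.

For detection, use the same test with $k=K_c+r$. Then $G_k\ge rH/2$, and the exponent at $x=G_k/2$ is at least $c\min(rH,\,r^2T,\,H^2/T)\to\infty$. ∎

*Unequal backgrounds.* Suppose layer $l$ has background probability $p_l<\rho$. Use $p_l$ in the $l$th term of $F$, let $I(m)$ be the sum of the layers' relative entropies, and put $\beta=\max\{1,\log(\rho/\min_lp_l)\}$.

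**Proposition 2.** *Theorem 1 holds in this model if its two conditions are replaced by $\beta K_c^3\log(K_c+1)=o(\log N)$ and $\beta K^3\log K=o(\log N)$, respectively.*

*Proof.* The sequence $I$ is still convex. Under $\widetilde{\mathbb P}$, each term of $F(J)$ satisfies the hypotheses of Lemma 1 with $h=\beta\binom k2$, where $k=|J|$. With Eq. (9), this gives

$$\widetilde{\mathbb P}\big(|F(J)-I_k|\ge x\big)\le2e^{-cx/(\beta k^3)}\qquad(x\ge D_k/16).$$

Both tail events are monotone in the edges, and $T$ is a median of $T'$. Their probabilities under $\mathbb P$ are therefore at most twice those under $\widetilde{\mathbb P}$. Use this bound in place of Lemma 3. In Step 2, take $\mathbb P'=\widetilde{\mathbb P}(\,\cdot\mid T'\ge T)\le2\widetilde{\mathbb P}$, so that no shift of the mean needs to be bounded. ∎

### B. Layer Selection as a Data Filter

From now on $p$ and $\rho$ are fixed, and constants may depend on them.

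We first split the data, using a version of the cloning device of [18]. Let $\gamma=(\rho-p)/10$, and let $Q_3$ and $P_3$ be the laws of three independent bits with means $\frac12$ and $\frac12+\gamma$. Replace each edge indicator $x$ by a draw from

$$Q_3+\frac{x-p}{\rho-p}(P_3-Q_3).$$

This is a probability law because $|P_3/Q_3-1|\le\rho-p$. Given $\mathcal K$ and $\mathcal T$, it produces three independent copies of the model with edge probabilities $\frac12$ and $\frac12+\gamma$. The formula also works with $p_l$ in place of $p$, so both algorithms below allow unequal backgrounds $p_l\le p$.

For a set $W$ of layers in one copy, define the modularity matrix of their summation by

$$B^W_{ij}=|W|^{-1/2}\sum_{l\in W}\big(A^{(l)}_{ij}-\tfrac12\big),\qquad B^W_{ii}=0.$$

Its entries above the diagonal are independent. They have mean $\mu_W=\gamma|W\cap\mathcal T|/\sqrt{|W|}$ inside $\mathcal K$ and mean zero elsewhere. By Hoeffding's inequality, an average of $n$ entries deviates by $x$ in a given direction with probability at most $e^{-2nx^2}$.

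#### 1. Recovery from a Small Anchor Set

**Theorem 2.** *There is a constant $C$ such that the following hold for all $1\le T\le L$.*

*(a) If $K\ge C\kappa$, then $\mathcal K$ can be recovered exactly w.h.p. in time $LN^{O(\kappa)}$.*

*(b) We have $\kappa/C\le K_c\le C\kappa$.*

*(c) For each $\varepsilon\in(0,\frac12)$ there is $c>0$ with the following property. If $K\le N^{1/2-\varepsilon}$ and $\kappa\ge1/c$, then every polynomial $g$ of degree at most $c\kappa\log N$ in the edge indicators satisfies $|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}g}$.*

*Proof of (a).* Let $k=\lceil C_1\kappa\rceil$ for a large constant $C_1$, and put

$$\epsilon=e^{-\gamma^2k(k-1)/144},\qquad M=\min\{T,\ b/\sqrt\epsilon\}.$$

The edge density of a $k$-set in one layer deviates from its mean by $\gamma/12$ in a given direction with probability at most $\epsilon$. For large $C_1$, Eq. (1) gives $k\ge4$, $\epsilon\le e^{-4}$ and

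$$b/\sqrt\epsilon\ge H,\qquad kM\ge C_1H/2,\qquad\epsilon^T\to0.\tag{17}$$

*Find an anchor, using copy 1.* For a $k$-set $S$, let $X(S)$ count the layers in which $S$ has density at least $\frac12+\frac\gamma2$. Let $q\le\epsilon$ be the null probability that a given layer is counted. Accept $S$ if $X(S)\ge(L-T)q+T/2$.

If $S\subseteq\mathcal K$, the mean of $X(S)$ exceeds this threshold by at least $T/4$, and its variance is at most $L\epsilon$. Such a set is rejected with probability at most $16\epsilon/b\to0$.

If $|S\cap\mathcal K|<k/2$, each layer is counted with probability at most $\epsilon$, and the mean is at least $T/4$ below the threshold. Bennett's inequality bounds the acceptance probability by $e^{-\Xi}$, where

$$\Xi=\frac T8\log\Big(1+\frac T{4L\epsilon}\Big)\ge\frac M{64}\log\frac1\epsilon\ge2kH.\tag{18}$$

Here we used $\log(1+\theta z)\ge\min(1,\theta)\log(1+z)$ with $z=\epsilon^{-1/2}$. By a union bound, w.h.p. some set is accepted and every accepted set has at least half its nodes in $\mathcal K$. Take any accepted set $S$ as the anchor.

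*Select layers, using copy 2.* Let $W$ contain the layers in which $S$ has density at least $\frac12+\frac\gamma{12}$. At least a sixth of the pairs in $S$ lie in $\mathcal K$, so each layer is misclassified independently with probability at most $\epsilon$. By Chernoff's bound, except with probability $2(e\sqrt\epsilon)^T\to0$,

$$|W\cap\mathcal T|\ge T/2,\qquad|W\setminus\mathcal T|\le\max(T,\sqrt\epsilon L).$$

In that case $\mu_W\ge\mu:=\gamma\sqrt{M/8}$.

*Classify nodes, using copy 3.* Output each node $v$ for which the average of $B^W_{iv}$ over $i\in S\setminus\{v\}$ is at least $\mu/6$. This average has mean at least $\mu/3$ for $v\in\mathcal K$ and mean zero otherwise. By Eq. (17), each node is misclassified with probability at most $e^{-(k-1)\mu^2/18}\le N^{-2}$. ∎

*Proof of (b).* Convexity of relative entropy and its bound by the $\chi^2$ divergence give

$$I(m)\le\min\{Tm\,\mathrm{kl}(\rho,p),\ b(1+\delta)^m\}.$$

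Equations (8) and (9) give $I_{K_c+1}\ge(K_c+1)H$. Hence $K_c\ge2H/(T\,\mathrm{kl}(\rho,p))$ and $(1+\delta)^{K_c^2}\ge H/b$. Since $K_c\ge1$, this proves $K_c\ge\kappa/C$.

For the upper bound, take $k$ as in (a) and $S\subseteq\mathcal K$. A layer that is active with probability $\tau$ is counted in $X(S)$ with probability at least $q+\tau/2$. Data processing, the inequality $\mathrm{kl}(q+y,q)\ge\frac y2\log(1+y/q)$ and Eq. (18) give $I_k\ge2kH$. Thus $K_c\le k$. ∎

*Proof of (c).* We use the low-degree calculation described in [19]. Draw two independent communities, and let $j=|\mathcal K\cap\mathcal K'|$, $t=|\mathcal T\cap\mathcal T'|$ and $X=\binom j2t$. Expanding $Z$ in products of standardized edge indicators, its projection onto degree at most $d$ has squared norm

$$\|Z^{\le d}\|^2=\mathbb E\sum_{i\le d}\binom Xi\delta^i.$$

Let $k=c_1\kappa$ for a small constant $c_1$, and take $c=\varepsilon c_1/4$, so that $k\ge2$. For real $s\in[2,k]$, Eq. (4) gives

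$$\log\mathbb Ee^{\delta s^2t}\le\min\{\delta s^2T,\ be^{\delta s^2}\}\le\varepsilon sH/2.$$

If $H/T\ge\kappa/2$, the first term gives the last inequality. Otherwise $H/b\ge e^{\kappa^2/4}-2$, and the second term gives it, because $\delta s^2\le\kappa^2/8$ and $\kappa$ is large.

Given $2\le j\le k$, the inner sum therefore has mean at most $N^{\varepsilon j}$. Given $j>k$, put $z=(k/j)^2$. The inner sum is then at most

$$z^{-d}(1+z\delta)^X\le e^{2dj/k}e^{\delta k^2t},$$

whose mean is at most $N^{\varepsilon j}$ when $d\le\varepsilon kH/4$. An overlap of $j$ nodes has probability at most $(K^2/N)^j\le N^{-2\varepsilon j}$. Hence $\|Z^{\le d}\|^2\le1+\sum_{j\ge2}N^{-\varepsilon j}=1+o(1)$, and Cauchy–Schwarz finishes the proof. ∎

Under Eq. (12), we can maximize $F$ when $K_c<K<C\kappa$ and use part (a) otherwise. Thus **every community with $K>K_c$ is recovered exactly w.h.p. in time $LN^{O(K_c)}$.**

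#### 2. Eigenvector Localization in Polynomial Time

When $\kappa$ is unbounded, the search for an anchor takes superpolynomial time. We can instead guess a few active layers and prune the nodes before computing an eigenvector. The pruning adapts the seed-set idea of Alon, Krivelevich and Sudakov [5].

**Theorem 3.** *Fix $a>0$, let $L\le N^{O(1)}$, and define $\Gamma$ by Eq. (2). There is a constant $C_a$ such that the following hold.*

*(a) If $K\ge\max\{C_a,\sqrt Ne^{-a\Gamma}\}$, a randomized polynomial-time algorithm recovers $\mathcal K$ exactly w.h.p.*

*(b) For any $N^a$ entrywise filters chosen in advance, w.h.p. over $\mathcal T$ all of them have $K^*_\phi\ge\sqrt Ne^{-C_a\Gamma}$.*

*Proof of (a).* Suppose first that $\Gamma\ge H/(4a)$. Then either $b\ge H/(4a)$, or $T\ge H/(4a)$ and $L/T=O(1)$. In both cases $\kappa=O(1)$, and Theorem 2(a) applies. We may therefore assume $\Gamma<H/(4a)$, so that $K\ge N^{1/4}$.

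*Guess layers.* Form a list consisting of the full layer set and $N^2L$ independent uniform sets of $t_0$ layers. Each random set lies inside $\mathcal T$ with probability at least $(T/eL)^{t_0}\ge1/(eNL)$. Thus w.h.p. some $W$ in the list has $\mu_W\ge\mu:=\gamma\sqrt\Gamma$.

*Prune and localize, using copy 1.* Let $k$ be a large constant and $n=\lceil K/2\rceil$. For each listed $W$ and each $k$-set $S$, keep the nodes

$$V=\Big\{v\notin S:\ \frac1k\sum_{i\in S}B^W_{iv}\ge\frac\mu2\Big\}.$$

If $|V|\ge n$, compute the top unit eigenvector $\mathbf v$ of $\mathbf B^W$ restricted to $V$. Record $(W,U)$, where $U$ consists of the $n$ nodes with largest $|v_i|$.

Consider a pair with $S\subseteq\mathcal K$ and $\mu_W\ge\mu$, and fix a small $\zeta>0$. Since $\Gamma\ge1$, we can choose $k$ so that each node outside $S$ is misclassified, independently, with probability at most

$$e^{-k\mu^2/2}\le\zeta e^{-2a\Gamma}\le\zeta\min(1,K^2/N).$$

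Then w.h.p. $K'=|V\cap\mathcal K|\ge n$ and $|V|\le3\zeta K^2$.

Let $\mathbf u_V$ be the normalized indicator of $V\cap\mathcal K$, and write the restricted matrix as $\mu_WK'\mathbf u_V\mathbf u_V^T+\mathbf E$. Its entries were not used to select $V$. A symmetric matrix of order $|V|$ with independent centered uniformly sub-Gaussian entries has norm $O(\sqrt{|V|})$ w.h.p. [20, Cor. 4.4.8]. Allowing for the zero diagonal, $\|\mathbf E\|\le\mu_W+O(\sqrt{|V|})$. For a suitable sign and small $\zeta$, the Davis–Kahan bound [20, Thm. 4.5.5] gives

$$\|\mathbf v-\mathbf u_V\|\le\frac{2^{3/2}\|\mathbf E\|}{\mu_WK'}\le\frac14.$$

The eigenvector has therefore localized. Pair each node of $U\setminus\mathcal K$ with a distinct node of $(V\cap\mathcal K)\setminus U$. Each pair contributes at least $1/(2K')$ to $\|\mathbf v-\mathbf u_V\|^2$, so $|U\setminus\mathcal K|\le K'/8\le n/4$.

*Choose a candidate.* Among all recorded pairs, choose the one with the largest average of $B^W_{ij}$ over pairs in $U$. For a fixed $n$-set $U$, this average has mean

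$$\mu_W\frac{n'(n'-1)}{n(n-1)},\qquad n'=|U\cap\mathcal K|.\tag{19}$$

Since $n\ge N^{1/4}/2$, Hoeffding's inequality and a union bound show that w.h.p. the average is within $\mu/8$ of Eq. (19) for all listed $W$ and all $n$-sets $U$. For the pair constructed above, Eq. (19) is at least $\mu/2$. It is therefore at least $\mu/4$ for the chosen pair.

*Classify nodes, using copy 2.* Output each $v$ for which the average of $B^W_{iv}$ over $i\in U\setminus\{v\}$ is at least $\mu/8$. Its mean is zero outside $\mathcal K$ and at least $\mu_W(n'-1)/(n-1)\ge\mu/4$ inside. Each node is misclassified with probability at most $e^{-(n-1)\mu^2/32}=o(1/N)$. ∎

*Proof of (b).* We use the averaging argument behind statistical-query lower bounds [21]. Let $\mathcal F$ contain a fraction at least $\alpha=N^{-a-1}$ of all $T$-sets of layers. We claim that, for independent uniform $\mathcal T,\mathcal T'\in\mathcal F$,

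$$\mathbb E(1+\delta)^{|\mathcal T\cap\mathcal T'|}\le e^{2C_a\Gamma}.\tag{20}$$

The left side is at most $(1+\delta)^T$. This suffices if $t_0=T$ or $\tau\ge e^{-2-\delta}$. Otherwise put $\eta=\delta/\log(1/(e\tau))\le1$.

For $x\ge e^2\tau$, we have $\mathrm{kl}(x,\tau)\ge x\log(x/(e\tau))\ge x^2\log(1/(e\tau))$. Hence

$$\delta x^2\le e^4\delta\tau^2+\eta\,\mathrm{kl}(x,\tau)\qquad(0\le x\le1).$$

Let $g$ be a density with respect to the Bernoulli($\tau$) law, and put $x=\tau g(1)$. Jensen's inequality gives $\eta\,\mathrm{kl}(x,\tau)\le\log\|g\|_{1+\eta}^2$. Thus the map $g\mapsto(\mathbb Eg,\sqrt\delta\,\tau g(1))$ has squared norm at most $\exp(e^4\delta\tau^2)$ from $L^{1+\eta}$ to $\ell^2$.

Since $1+\eta\le2$, Minkowski's inequality shows that these norms multiply under tensor products [22]. Let $\pi$ be the product Bernoulli($\tau$) law on layer sets. For independent sets $W,W'$ with density $g$ relative to $\pi$, we obtain

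$$\mathbb E(1+\delta)^{|W\cap W'|}=\sum_{Y\subseteq\{1,\dots,L\}}\delta^{|Y|}\Pr(Y\subseteq W)^2\le\exp(e^4\delta b)\,\|g\|_{1+\eta}^2.$$

Now enlarge a uniform member of $\mathcal F$ by adding random layers, to a size drawn from $\mathrm{Bin}(L,\tau)$ conditioned to be at least $T$. Overlaps can only increase. The resulting density is at most $2/\alpha$, so $\|g\|_{1+\eta}^2\le(2/\alpha)^{2\eta}$. Since $\eta H=O(t_0)$, this proves Eq. (20).

Standardize a filter $\phi$ to have background mean zero and variance one. The left side of Eq. (20) is the squared norm of the likelihood ratio averaged over $\mathcal F$. By Cauchy–Schwarz, $\mathbb E_{\mathcal T}\phi>e^{C_a\Gamma}$ can hold only for a fraction less than $\alpha$ of the layer sets. A union bound over all filters and both signs gives failure probability at most $2/N$. ∎

Reference [1] left open the joint optimization of weights and thresholds. Part (b) bounds what any polynomial-size list of such choices can achieve under criterion (3). Part (a), applied with a larger constant, goes below that bound until the community has constant size.

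## IV. Intermittent Communities in Time-Varying Networks

Time windows help when a community occupies consecutive layers [1], but not when it recurs at scattered times. The proofs of Theorems 1(b), 2(a) and 3(a) hold for each fixed $\mathcal T$, so they apply to any schedule. The lower bounds describe an observer with no prior knowledge of the schedule.

The limit is easy to evaluate when activity is rare. If $\tau(\rho/p)^m\to0$, then $e^{f_m}\to1$ uniformly, and expanding Eq. (7) gives

$$I(m)=(1+o(1))\,\frac{T^2}{2L}\big[(1+\delta)^m-1\big].\tag{21}$$

In this range, the information in $k$ nodes grows exponentially in $k^2$. Equations (5) and (21) and Theorems 1–3 give the following comparison for fixed $p$ and $\rho$. Here $0<\theta<1/\delta$, and $a,\varepsilon>0$ are arbitrary constants.

| Regime | Summation or thresholding [1] | Recovered in polynomial time | Exact limit $K_c$ |
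|---|---|---|---|
| $L=N$, $T^2/L\sim\theta\log N$ | at least $N^{(1-\theta\delta)/2-o(1)}$ | every $K>K_c$ | $O(1)$ |
| $L=N$, $T\sim\sqrt L$ | at least of order $\sqrt N$ | $K\ge\varepsilon\sqrt N$ | $\sim\sqrt{2\log\log N/\log(1+\delta)}$ |
| $L\sim\log^3N$, $T\sim\log N$ | at least of order $\sqrt{N\log N}$ | $K\ge N^{1/2-a/\log\log N}$ | $\asymp\sqrt{\log\log N}$ |

For a numerical comparison, take the parameters of Fig. 2 in [1] with equal backgrounds: $N=10^4$, $L=16$, $T=2$, $p=0.01$ and $\rho=1$. Equation (3) gives about $20.1$ for summation and $10.5$ for thresholding at two layers. Equation (7) gives $I_2\approx3.7$, $I_3\approx21.6$ and $I_4\approx49.2$, so $K_c=3$. These numbers evaluate asymptotic formulas and are not finite-size guarantees.

## V. Discussion

We have replaced the limits of two aggregation methods by the limit of the detection problem itself. Three conclusions follow.

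- Under Eq. (12), the best achievable overlap $|\langle\mathbf v,\mathbf u\rangle|^2$ jumps from zero at $K_c-1$ nodes to one at $K_c+1$ nodes.
- The requirement $T\gg\sqrt L$ comes from symmetric entrywise aggregation. For fixed edge probabilities and polynomially many layers, communities of size $o(\sqrt N)$ can be recovered in polynomial time whenever $T\to\infty$ and $L/T=N^{o(1)}$.
- Once $T^2/L$ is at least a constant multiple of $\log N$, the exact limit is bounded and is attained in polynomial time.

Several questions remain open. Theorem 1 does not cover signals so weak that $K_c$ is a power of $N$. We also have not treated unknown parameters or several simultaneous communities. Finally, Theorems 2(c) and 3(b) restrict particular classes of statistics. They suggest that $\kappa$ and $\Gamma$ are the right computational scales, but they are not lower bounds on running time.
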